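\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}

\title{\bfseries From covariates to Gram matrices: A short proof of
consistency for layer-specific community detection}
\author{Claude}
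\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the strong consistency theorem of Shen and Wang
(2026) for layer-specific community detection in multilayer degree-corrected
blockmodels. Their procedure turns the auxiliary layers into spectral
covariates, and their analysis treats reliable and weak spectral directions
separately. We work with the Gram matrix of the covariates, where the two kinds
of direction need not be distinguished. Beyond standard concentration, the only
probabilistic input is a sup-norm bound for all powers of the centered
adjacency matrix, which we prove by one induction. The same argument, read in
the Euclidean norm, gives their weak consistency theorem. It does not use
independence across layers, and it replaces the positive definiteness and core
assumptions by a singular value condition and a degree bound.
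\end{abstract}

\section{Introduction}

A multilayer network consists of $L$ graphs $A^{(1)},\dots,A^{(L)}$ on the same
$n$ nodes. A node may change community from one layer to another, and a
community that is well connected in one layer may have almost no edges in the
next. To recover the communities of a target layer $l$, \citet{SW} embed each
of the other layers spectrally and collect the embeddings in a matrix $X$ of
\emph{multilayer-assisted regularized covariates} (MARC). They then cluster the
leading left singular vectors of $Y=(A^{(l)}+\beta)X$, where $\beta$ is a
diagonal weight matrix. Their main result, Theorem~3 of that paper, states that
every node is classified correctly, even if a small constant fraction of the
memberships differ across layers.

The difficulty lies in the auxiliary eigenvectors. Degrees are only of order
$\log n$, and the procedure also retains eigenvectors whose eigenvalues are
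much smaller than $\log n$. The argument of \citet[Section~3.4]{SW} therefore
splits the columns of $Y$ into a reliable block and a weak block. The first is
handled by the row-wise singular vector analysis of \citet{HW}. The second is
handled by a separate estimate based on cores inside the extremely sparse
communities.

We avoid this split by observing that the procedure depends on $X$ only through
$XX^\top$. Write an auxiliary adjacency matrix as $A=P+E$, signal plus noise,
and let $(U,\Sigma)$ be its retained eigenpairs. The layer enters $XX^\top$
through
\begin{equation}\label{eq:idea}
U\Sigma^2U^\top=A^2UU^\top=(AP+PE+E^2)\,UU^\top .
\end{equation}
The first term is close to $AP$, which is a matrix of weighted neighbor counts.
The second is small by the spectral norm bound on $E$. Only $E^2U$ remains.
Bounding its Frobenius norm gives weak consistency, and bounding its largest
row gives strong consistency.

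Several ingredients come from earlier work. Expanding an eigenvector in powers
of $E$ is the Neumann series method of \citet{EKYY} and \citet{EBW}; the
blockmodel result of the latter needs degrees above $(\log n)^2$. Entrywise
bounds for such powers also appear in \citet{CLQH}. Our bound is proved by a
variant of the leave-one-out method \citep{AFWZ} in which a whole neighborhood
is removed, a device familiar from the study of sparse graphs \citep{ADK}. The
concentration step combines an exponential inequality in the style of
\citet[Lemma~2.1]{BT} with the method of mixtures \citep{PKL}.

On the clustering side, squared adjacency matrices were used for multilayer
networks by \citet{LL}. The description of the rows of $Y$ for high-degree and
low-degree nodes is due to \citet{HW}. The eigenvector equation for $YY^\top$
is already applied to the weak block by \citet{SW}, and the $K$-means step is
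standard \citep{LR}. We know of no other proof of the theorem of Shen and Wang.
Our comparison is with the outline in their main text, as we have not seen
their supplement.

The contributions of this note are the following.
\begin{itemize}
\item First, we prove their strong and weak consistency theorems by one
argument. It needs no population singular vectors, no aligning rotations, no
eigenvector perturbation theorem and no lemma from \citet{SW} or \citet{HW}.
\item Second, we show by a short induction that
$\|E^kx\|_\infty\le(C\sqrt d)^{k+1}$ for all $k$ and a fixed bounded $x$,
where $d\ge\log n$ is the degree scale.
\item Finally, we weaken the hypotheses. The layers may be dependent, the block
matrices may be indefinite, and the signal of an extremely sparse community
need only exceed $(\log n)^{1/2}$ in order, instead of $(\log n)^{2/3}$.
\end{itemize}

\section{Multilayer model and community detection}

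\subsection{Heterogeneous multilayer networks}

Fix $K,L\ge2$ and condition on all labels. Layer $s$ has labels
$\pi^{(s)}\in[K]^n$, communities $\cI_k^{(s)}$, membership matrix
$\Pi^{(s)}\in\{0,1\}^{n\times K}$, degree parameters
$\Theta^{(s)}=\diag(\theta_i^{(s)})$ and a symmetric block matrix $B^{(s)}$. Put
\[
P^{(s)}=\Theta^{(s)}\Pi^{(s)}B^{(s)}\Pi^{(s)\top}\Theta^{(s)},
\qquad E^{(s)}=A^{(s)}-P^{(s)} .
\]
The matrix $A^{(s)}$ is symmetric with zero diagonal. Its entries above the
diagonal are independent, with $A^{(s)}_{ij}\sim\mathrm{Bernoulli}(P^{(s)}_{ij})$.
The degrees are $d_i^{(s)}=\sum_jA^{(s)}_{ij}$.

Fix the target layer $l$. Rename the communities of each other layer by the
permutation that minimizes its disagreement with $\pi^{(l)}$. The mismatch
rates are then
\[
q_{ls}=\frac1n\sum_{i}I\{\pi^{(s)}(i)\ne\pi^{(l)}(i)\},\qquad
\zeta_i=\frac1{L-1}\sum_{s\ne l}I\{\pi^{(s)}(i)\ne\pi^{(l)}(i)\},
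\]
and $\bar q_l=(L-1)^{-1}\sum_{s\ne l}q_{ls}=n^{-1}\sum_i\zeta_i$.

\subsection{Community detection using MARC}

We recall Algorithm~2 of \citet{SW} with $\widehat K=K$, the case covered by
both consistency theorems. Let $\tau=c\log n$ for a constant $c>0$, and let
$\omega=\log n/\log\log n$. For $s\ne l$, let $U^{(s)}$ and $\Sigma^{(s)}$ hold
the $K$ eigenpairs of $A^{(s)}$ of largest magnitude. Define
\[
W^{(s)}=\diag\bigl(1/(d_i^{(s)}+\tau)\bigr),\qquad
S^{(s)}=W^{(s)}U^{(s)}\Sigma^{(s)},\qquad X=[S^{(s)}]_{s\ne l}.
\]
With $\bar d$ the average degree of the target layer, set
\[
\beta_i=\frac{\bar d/2}{d_i^{(l)}/\omega+1},\qquad
H=A^{(l)}+\diag(\beta_i),\qquad Y=HX .
\]
Let $\widehat\Xi$ hold the $K$ leading left singular vectors of $Y$, and let
$\widetilde\Xi$ be obtained by scaling its nonzero rows to unit length. The
estimate $\widehat\pi$ minimizes the $K$-means objective for the rows of
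$\widetilde\Xi$.

\section{Theoretical Analysis}

\subsection{Assumptions and notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_k$ for the
$k$th largest singular value, and $M_{i\cdot}$ for row $i$ of a matrix $M$. The
first two assumptions restate the parts of Definition~1 and Assumptions~2--3 of
\citet{SW} that we use. Their Assumption~1, independence of the layers, is not
needed.

\begin{assumption}\label{a:model}
In each layer $s$, the communities are divided into relatively sparse ones
$\cK_D^{(s)}$ and extremely sparse ones $\cK_S^{(s)}$, with node sets
$\cD^{(s)}$ and $\cS^{(s)}$. The target layer has $\cK_D^{(l)}\ne\emptyset$.
For constants $\rho,c_\theta,C_\theta>0$:
\begin{enumerate}[(i)]
\item every community has at least $\rho n$ nodes;
\item $B^{(s)}$ is a fixed matrix with entries in $[0,1]$, and its restriction
$B_D^{(s)}$ to $\cK_D^{(s)}$ is nonsingular;
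\item $c_\theta\le\theta_i^{(s)}\sqrt{n/\log n}\le C_\theta$ on $\cD^{(s)}$,
and $n\theta_i^{(s)}\theta_{\max}=o(\omega)$ uniformly on $\cS^{(s)}$, where
$\theta_{\max}=\max_{s,i}\theta_i^{(s)}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:comp}
For a constant $c_l>0$, each $k\in[K]$ lies in $\cK_D^{(s)}$ for at least
$c_l(L-1)$ layers $s\ne l$.
\end{assumption}

For exact recovery, Shen and Wang add the following (their Assumption~4).

\begin{assumption}\label{a:core}
Every layer has $\lambda_{\min}(B^{(s)})\ge c_{bl}>0$. There are $\epsilon>0$,
$\gamma_n\in(0,1]$ and $\kappa_n$ with
$(\log n)^{2/3}\ll\kappa_n\ll(\log n)^{1-\epsilon}\gamma_n$ such that each
extremely sparse community has a core containing a fraction $\asymp\gamma_n$ of
its nodes. On the core $\theta_i^{(s)}\asymp\{\kappa_n/(n\gamma_n)\}^{1/2}$,
and on the rest of the community $\theta_i^{(s)}\asymp(n\log n)^{-1/2}$.
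\end{assumption}

We use it only through the next assumption, which it implies
(Section~\ref{s:cor}).

\begin{assumption}\label{a:gap}
(i) $\sigma_K(P^{(s)})\gg\sqrt{\log n}$ for all $s\ne l$. (ii) For a constant
$\epsilon>0$ and large $n$, $\Ex d_i^{(s)}\le(\log n)^{1-\epsilon}$ for all $s$
and all $i\in\cS^{(s)}$.
\end{assumption}

As $C_\theta$ is an upper bound, we may take $C_\theta\ge1$. Put
$d=C_\theta^2\log n$ and $r=c_\theta/C_\theta$, and let $b>0$ be a lower bound
for the singular values of all $B_D^{(s)}$. A constant is \emph{structural} if
it depends only on $K,\rho,b,r,c_l$. The letter $C$ denotes a structural
constant that may change between occurrences, and $O(\eta)$ denotes a scalar or
vector of norm at most $C\eta$. Other $O(\cdot)$ and $o(\cdot)$ terms are
uniform over nodes and may depend on all constants.

\begin{definition}\label{d:regime}
Fix $\eta\in(0,1)$. The \emph{weak regime} consists of
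Assumptions~\ref{a:model}--\ref{a:comp} together with $c\le\eta c_\theta^2$ and
$\bar q_l\le\eta^2$ for large $n$. The \emph{strong regime} adds
Assumption~\ref{a:gap} and $c_\theta\ge4/\eta$. A vector
$\delta\in[0,\infty)^n$ is a \emph{remainder} if
\[
\|\delta\|^2=O(n/\log^2n)\ \text{ in the weak regime},\qquad
\|\delta\|_\infty=o(1)\ \text{ in the strong regime}.
\]
\end{definition}

In both regimes a remainder has $\|\delta\|=o(\sqrt n)$, and sums and constant
multiples of remainders are remainders.

\subsection{Entrywise control of the noise}

The term $E^2U$ in \eqref{eq:idea} is controlled by a lemma about a single
random graph.

\begin{lemma}[Powers of the noise]\label{l:power}
Let $n\ge3$ and $\log n\le d\le n$. Let $P$ be symmetric with entries in
$[0,d/n]$, let $A$ be the adjacency matrix of a graph with independent edges of
probabilities $P_{ij}$, $i<j$, and put $E=A-P$. There is an absolute constant
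$C_1$ such that, for each deterministic $x\in[-1,1]^n$, with probability at
least $1-3/n$,
\[
\|E^kx\|_\infty\le(C_1\sqrt d)^{k+1}\qquad\text{for all }k\ge0 .
\]
\end{lemma}

Each power costs only the factor $\sqrt d$ that it costs in spectral norm. The
Neumann series thus converges entrywise for every eigenvalue above
$2C_1\sqrt d$ in magnitude, whether reliable or weak. The idea of the proof is
to track the Euclidean norm of $E^kx$ on each neighborhood, because this
quantity also bounds the variance at the next step.

\subsection{The Gram matrix of the MARC covariates}

We next show that the Gram matrix is nearly constant on the blocks of the
target partition.

\begin{proposition}\label{p:gram}
Let $\eta$ be below a structural constant. In either regime, with probability
$1-o(1)$,
\[
G:=\frac{XX^\top}{L-1}=\frac1n\Pi^{(l)}M\Pi^{(l)\top}+R,\qquad
\sqrt n\,\|R_{i\cdot}\|\le C(\eta+\zeta_i)+\delta_i\quad(i\in[n]),
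\]
where $C^{-1}I_K\preceq M\preceq CI_K$ and $\delta$ is a remainder.
\end{proposition}

\subsection{Weak and strong consistency}

Both consistency results follow from one statement about individual nodes.

\begin{theorem}[Node-wise recovery]\label{t:main}
There is a structural constant $\eta>0$ with the following property. Let
$\cM=\{i\in\cS^{(l)}:\zeta_i>\eta\}$. With probability $1-o(1)$, after a
permutation of the labels, the number of nodes $i\notin\cM$ with
$\widehat\pi(i)\ne\pi^{(l)}(i)$ is $O(n/\log^2n)$ in the weak regime and zero
in the strong regime.
\end{theorem}

\begin{corollary}[Weak consistency; Theorem~2 of \citealp{SW}]\label{c:weak}
Under Assumptions~\ref{a:model}--\ref{a:comp}, if $c>0$ is small enough in
terms of the model constants, then with probability $1-o(1)$ the fraction of
misclassified nodes is $O\{\bar q_l+(\log n)^{-2}\}$.
\end{corollary}

\begin{corollary}[Strong consistency; Theorem~3 of \citealp{SW}]\label{c:strong}
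Suppose Assumptions~\ref{a:model}--\ref{a:core} hold. There is a constant
$C_*\ge1$, depending only on $K,\rho,c_{bl},c_l$ and $c_\theta/C_\theta$, such
that if
\begin{equation}\label{eq:margin}
\limsup_{n\to\infty}C_*\Bigl\{\frac1{c_\theta}+\frac{1+c}{c_\theta^2}
+\sqrt{\bar q_l}+\max_{i\in\cS^{(l)}}\zeta_i\Bigr\}<\frac{\sqrt2}4,
\end{equation}
then $\widehat\pi=\pi^{(l)}$ up to a permutation of the labels, with
probability $1-o(1)$.
\end{corollary}

The original statement does not list what the constant depends on. Free
dependence on $c_\theta$ or $C_\theta$ would make it empty, since
\eqref{eq:margin} fails for $C_*=C_\theta$. Our constant involves only their
ratio, and it does not depend on $L$, on $c$ or on the core parameters.

\appendix
\section{Supplemental Materials: proofs}

Besides Weyl's inequality, we use three standard facts.
\begin{enumerate}[(F1)]
\item If a graph has independent edges with probabilities at most $d/n$, where
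$d\ge\log n$, then $\|A-\Ex A\|$ is at most an absolute constant times
$\sqrt d$, with probability at least $1-1/n$ \citep[Theorem~5.2]{LR}.
\item (Chernoff) A sum of independent Bernoulli variables with mean at most
$\mu$ is at least $y>0$ with probability at most $(e\mu/y)^y$.
\item (Bernstein) A sum of independent centered variables bounded by $1$, with
variance at most $d$, exceeds $y$ in absolute value with probability at most
$2\exp\{-y^2/(2d+2y/3)\}$.
\end{enumerate}
In the setting of Lemma~\ref{l:power}, (F1) and (F2) give an absolute constant
$C_0$ such that
\begin{equation}\label{eq:basic}
\|E\|\le C_0\sqrt d,\qquad \max_id_i\le5d
\end{equation}
with probability at least $1-2/n$. Here we used $\max_iP_{ii}\le1$ and
$(e/5)^{5d}\le n^{-3}$.

\subsection{Proof of Lemma~\ref{l:power}}

Put $C_1=15+2C_0$ and $\lambda_0=C_1\sqrt d$. Let $\cN_i$ be the set of
neighbors of $i$, let $T_i=\cN_i\cup\{i\}$, and let $Q_i$ be the projection
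that sets the coordinates in $T_i$ to zero. We compare $E^kx$ with
\[
w^{i,k}=(Q_iE)^kQ_ix .
\]

\emph{Step 1: concentration.} Fix $i$, $k$ and $v>0$, and write $w=w^{i,k}$.
Condition on row $i$ of $A$ and on all edges with both ends outside $T_i$. This
determines $T_i$ and $w$. The entries $A_{jj'}$ with $j\in\cN_i$ and
$j'\notin T_i$ remain independent with their original laws. For $j\in\cN_i$,
set
\[
\xi_j=(Ew)_j=\sum_{j'\notin T_i}(A_{jj'}-P_{jj'})w_{j'},\qquad
V_j=\sum_{j'\notin T_i}(A_{jj'}+P_{jj'})w_{j'}^2 .
\]
For all real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. Indeed,
$z-z^2/2\le\log(1+z)$ for $z\ge0$, and $e^z\le1+z+z^2/2$ for $z\le0$. Hence,
for $a\sim\mathrm{Bernoulli}(p)$,
\[
\Ex\,e^{z(a-p)-z^2(a+p)/2}\le e^{-p(z+z^2/2)}\{1+p(z+z^2/2)\}\le1 .
\]
Take $z=g_jw_{j'}$ and multiply over the pairs $(j,j')$. For every
$g\in\mathbb R^{\cN_i}$ this gives, conditionally,
\[
\Ex\bigl[I\{\max\nolimits_jV_j\le v\}\,e^{\langle g,\xi\rangle-v\|g\|^2/2}\bigr]\le1 .
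\]
Averaging over $g\sim N(0,v^{-1}I)$ turns the exponential into
$2^{-d_i/2}e^{\|\xi\|^2/(4v)}$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\Prob\bigl(d_i\le5d,\ \max\nolimits_jV_j\le v,\ \|\xi\|^2>20dv\bigr)
\le2^{5d/2}e^{-5d}\le n^{-3}.
\end{equation}
Take $v=10\lambda_0^{2k+2}$. With probability at least $1-3/n$,
\eqref{eq:basic} holds and the event in \eqref{eq:bad} occurs for no $i\in[n]$
and no $0\le k<n$. Assume this from now on.

\emph{Step 2: induction.} We claim that for $0\le k\le n$ and all $i$,
\begin{equation}\label{eq:ind}
\|(E^kx)_{T_i}\|\le\lambda_0^{k+1},\qquad
\|E^kx-w^{i,k}\|\le2\lambda_0^{k+1}.
\end{equation}
For $k=0$, both norms equal $\|x_{T_i}\|\le\sqrt{6d}$. Suppose \eqref{eq:ind}
holds for some $k<n$, fix $i$, and write $w=w^{i,k}$. The first bound at $j$
and the second at $i$ give $\|w_{T_j}\|\le3\lambda_0^{k+1}$ for every $j$. Also
$\|w\|\le\lambda_0^k\sqrt n$. Therefore
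\[
V_j\le\|w_{T_j}\|^2+\frac dn\|w\|^2\le10\lambda_0^{2k+2},
\]
and Step~1 yields $\|\xi\|^2\le200d\lambda_0^{2k+2}$. Since $w$ vanishes on
$T_i$, we have $|(Ew)_i|=|(Pw)_i|\le d\lambda_0^k\le\sqrt d\,\lambda_0^{k+1}$.
Thus $\|(Ew)_{T_i}\|\le15\sqrt d\,\lambda_0^{k+1}$, and
\[
\|(E^{k+1}x)_{T_i}\|\le\|(Ew)_{T_i}\|+\|E\|\,\|E^kx-w\|
\le(15+2C_0)\sqrt d\,\lambda_0^{k+1}=\lambda_0^{k+2}.
\]
The second bound for $k+1$ follows from $2\|E\|\le\lambda_0$ and
\[
E^{k+1}x-w^{i,k+1}=(I-Q_i)E^{k+1}x+Q_iE(E^kx-w).
\]
This proves \eqref{eq:ind}, and hence the lemma for $k\le n$, because
$i\in T_i$. For $k>n$, we have
$\|E^kx\|\le(\lambda_0/2)^k\sqrt n\le\lambda_0^{k+1}$. \qed

\subsection{Typical nodes}\label{s:typ}

From now on $n$ is large and $\eta$ is smaller than finitely many structural
constants. In particular, $o(1)$ terms are absorbed in $O(\eta)$. We omit the
layer index when it is clear. In each layer define
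\[
t_i=\theta_i\sqrt{n/d},\quad \Psi=\diag(t_i)\Pi,\quad
\mu=\Psi^\top\one/n,\quad N=\Psi^\top\Psi/n,
\quad\text{so that}\quad P=\frac dn\Psi B\Psi^\top .
\]
Then $t_i\in[r,1]$ on $\cD$. Since $\theta_{\max}\ge c_\theta\sqrt{\log n/n}$,
we have $t_i=o(1)$ on $\cS$. In particular $P_{ij}\le d/n$, and $\mu_k=o(1)$
for $k\in\cK_S$. For $k\in\cK_D$,
\begin{equation}\label{eq:mu}
\mu_k\ge\rho r,\qquad N_{kk}\ge\rho r^2,\qquad b\rho r\le(B\mu)_k\le1 .
\end{equation}
The last lower bound holds because each row of $B_D$ is nonnegative and has
norm at least $b$.

Let $m=1$ in the weak regime and $m=2/\epsilon$ in the strong regime. Call node
$i$ \emph{typical} if, in every layer,
\begin{enumerate}[(T1)]
\item $|(Ex)_i|\le\eta d$ for $x=\one$, for $x=\zeta$, and for each column $x$
of $\Pi$ or $\Psi$;
\item $d_i\le m\omega$ if $i\in\cS$.
\end{enumerate}
By (F3) with $y=\eta d/2$, and since $P_{ii}\le\eta d/2$, each inequality in
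(T1) fails with probability at most $2e^{-\eta^2d/10}$. For $i\in\cS$ we have
$\Ex d_i=o(\omega)$, so $\Prob(d_i>\omega)\le e^{-\omega}$ by (F2). Both
probabilities are $o(\log^{-2}n)$. By Markov's inequality, with probability
$1-o(1)$,
\begin{equation}\label{eq:few}
\text{at most $n/\log^2n$ nodes fail (T1) or have $i\in\cS$ and $d_i>\omega$
in some layer.}
\end{equation}
In the strong regime $e^{-\eta^2d/10}\le n^{-1.6}$, and (F2) with
Assumption~\ref{a:gap}(ii) gives $\Prob(d_i>m\omega)\le n^{-2+o(1)}$ on $\cS$.
All nodes are then typical with probability $1-o(1)$.

We work on the event where these conclusions hold, \eqref{eq:basic} holds in
every layer, and Lemma~\ref{l:power} holds for every column of every $\Psi$. It
has probability $1-o(1)$ by a union bound, and the rest of the argument is
deterministic. On this event the indicator vector $\chi$ of the atypical nodes
is a remainder. A typical node $i\in\cD$ in community $k$ has
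\begin{equation}\label{eq:deg}
d_i=d\{t_i(B\mu)_k+O(\eta)\}\ge d/C .
\end{equation}

\subsection{Proof of Proposition~\ref{p:gram}}

Steps 1 and 2 concern one auxiliary layer.

\emph{Step 1: removing the eigenvectors.} By \eqref{eq:idea},
\[
U\Sigma^2U^\top-AP=-AP(I-UU^\top)+PEUU^\top+E^2UU^\top .
\]
As $P$ has rank at most $K$, we have $\|A(I-UU^\top)\|=\sigma_{K+1}(A)\le\|E\|$,
and so $\|P(I-UU^\top)\|\le2\|E\|$. Row $j$ of $P(I-UU^\top)$ is $t_j$ times a
vector depending only on the community of $j$. For $j\in\cD$, its norm is
therefore at most $2\|E\|/(r\sqrt{\rho n})$. For $j\in\cS$, its norm is at most
$\|P_{j\cdot}\|\le t_jd/\sqrt n$. Both bounds are $o(d/\sqrt n)$, so the rows of
$AP(I-UU^\top)$ have norm $o(d^2/\sqrt n)$. The same holds for $PEUU^\top$,
whose rows have norm at most $\|E\|d/\sqrt n$. Multiply by $W$ on both sides.
Since $\|W\|\le1/\tau$ and $d/\tau$ is a constant,
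\begin{equation}\label{eq:reduce}
\sqrt n\,\|(SS^\top-WAPW)_{i\cdot}\|\le o(1)+\delta_i^{(s)},\qquad
\delta_i^{(s)}:=\sqrt n\,\tau^{-2}\|(E^2U)_{i\cdot}\| .
\end{equation}

The vector $\delta^{(s)}$ is a remainder. In the weak regime,
$\|\delta^{(s)}\|^2\le nK\|E\|^4/\tau^4=O(n/\log^2n)$. In the strong regime,
let $(\lambda,u)$ be a retained eigenpair. Then
$|\lambda|\ge\sigma_K(P)-\|E\|\gg\sqrt d$. From $(\lambda I-E)u=Pu$ we get
$u=\sum_{k\ge0}\lambda^{-k-1}E^kPu$. The vector $Pu$ is a combination of the
$K$ columns of $\Psi$, with coefficients at most $(d/n)\|u\|_1\le d/\sqrt n$ in
magnitude. Lemma~\ref{l:power} gives
\[
\|E^2u\|_\infty\le\frac{Kd}{\sqrt n}\sum_{k\ge0}
\frac{(C_1\sqrt d)^{k+3}}{|\lambda|^{k+1}}=o(d^2/\sqrt n),
\]
so $\|\delta^{(s)}\|_\infty=o(1)$.

\emph{Step 2: counting neighbors.} Write
$WAPW=n^{-1}(WA\Psi)B(dW\Psi)^\top$. Let $a_k=1/(B\mu)_k$ for $k\in\cK_D$ and
$a_k=0$ otherwise, and put $D_a=\diag(a_k)$. A typical node $i$ in community
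$k$ satisfies
\begin{equation}\label{eq:rows}
(dW\Psi)_{i\cdot}=a_ke_k^\top+O(\eta),\qquad
(WA\Psi)_{i\cdot}=a_ke_k^\top BN+O(\eta).
\end{equation}
Indeed, if $i\in\cD$, then \eqref{eq:deg} and $\tau\le\eta d$ give
$dW_{ii}\le C$ and $dW_{ii}t_i=a_k+O(\eta)$, while (T1) gives
$(A\Psi)_{i\cdot}=d\{t_ie_k^\top BN+O(\eta)\}$. If $i\in\cS$, the two rows have
norms at most $dt_i/\tau$ and $m\omega/\tau$, both $o(1)$.

For an arbitrary node, the two rows have norms at most $d/\tau$ and $1$. There
are $o(n)$ atypical nodes, so $\|dW\Psi-\Pi D_a\|_F\le C\eta\sqrt n$. Set
$M^{(s)}=D_aBNBD_a$. Combining these bounds with \eqref{eq:reduce},
\begin{equation}\label{eq:layer}
\sqrt n\,\bigl\|(SS^\top-n^{-1}\Pi M^{(s)}\Pi^\top)_{i\cdot}\bigr\|
\le C\eta+C\chi_i+\delta_i^{(s)} .
\end{equation}
By \eqref{eq:mu}, $1\le a_k\le C$ on $\cK_D$. Hence $\|M^{(s)}\|\le C$ and,
writing $y_D$ for the restriction of $y\in\mathbb R^K$ to $\cK_D$,
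\[
y^\top M^{(s)}y\ge\rho r^2\|B_D(D_ay)_D\|^2\ge\rho r^2b^2\|y_D\|^2 .
\]

\emph{Step 3: averaging over layers.} Let $M$ be the average of the $M^{(s)}$
over $s\ne l$. Assumption~\ref{a:comp} gives $M\succeq c_l\rho r^2b^2I_K$.
Since $\|\Pi^{(s)}-\Pi^{(l)}\|_F^2=2nq_{ls}$, replacing $\Pi^{(s)}$ by
$\Pi^{(l)}$ in \eqref{eq:layer} adds at most
$CI\{\pi^{(s)}(i)\ne\pi^{(l)}(i)\}+C\sqrt{q_{ls}}$ to the right side. Average
over $s$. By concavity the average of $\sqrt{q_{ls}}$ is at most
$\sqrt{\bar q_l}\le\eta$, and the proposition follows. \qed

\subsection{Proof of Theorem~\ref{t:main}}

All layer quantities now refer to the target layer. Put
$\zeta_i'=\zeta_iI\{i\in\cS\}$, and note that
$\|\zeta'\|^2\le\|\zeta\|^2\le n\bar q_l\le n\eta^2$.

\emph{Step 1: the rows of $HG$.} By \eqref{eq:basic} and \eqref{eq:deg},
$d/C\le\bar d\le5d$. The symmetric nonnegative matrix $H$ thus has row sums at
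most $8d$. Its operator norms on $\ell_2$ and $\ell_\infty$ are then at most
$8d$, so $H/d$ maps remainders to remainders. Define
\[
h_i=\begin{cases}t_i,&i\in\cD,\\ \beta_i/d,&i\in\cS,\end{cases}
\qquad
\Gamma=\begin{pmatrix}B_D\diag(\mu_D)&0\\0&I\end{pmatrix},
\]
where the blocks of $\Gamma$ are indexed by $\cK_D$ and $\cK_S$. Then
$0<h_i\le3$, and the singular values of $\Gamma$ lie in $[1/C,C]$. A typical
node $i$ has $h_i\ge1/\{C(m+1)\}$ and
\begin{equation}\label{eq:H}
(H\Pi)_{i\cdot}=dh_i\{e_{\pi(i)}^\top\Gamma+O(\eta)\},\qquad
(H\one)_i\le Cdh_i,\qquad (H\zeta)_i\le Cdh_i(\eta+\zeta_i').
\end{equation}
To check this, first let $i\in\cD$. Then $\beta_i\le C\omega=o(d)$ by
\eqref{eq:deg}, and (T1) gives
$(A\Pi)_{i\cdot}=d\{t_ie_{\pi(i)}^\top B\diag(\mu)+O(\eta)\}$ and
$(A\zeta)_i\le d\bar q_l+\eta d$. Now let $i\in\cS$. Then (T2) gives
$\beta_i\ge\bar d/\{2(m+1)\}$ and $d_i=o(\beta_i)$, so the diagonal entry of
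$H$ dominates its row. In both cases the second bound in \eqref{eq:H} follows
by summing the entries in the first.

Multiply the decomposition in Proposition~\ref{p:gram} by $H$, using
$\|(HR)_{i\cdot}\|\le\sum_jH_{ij}\|R_{j\cdot}\|$. With $D_h=\diag(h_i)$ and
$\Phi=\Gamma M\Pi^\top/\sqrt n$, we obtain
\begin{equation}\label{eq:HG}
\frac{\sqrt n}dHG=D_h\Pi\Phi+\cE,\qquad
\|\cE_{i\cdot}\|\le Ch_i(\eta+\zeta_i')+\delta_i',
\end{equation}
where $\delta'=H\delta/d+C\chi$ is a remainder. For atypical nodes this uses
only the bound on the row sums of $H$. In particular
$\|\cE\|_F\le C\eta\sqrt n$.

\emph{Step 2: the singular vectors.} The $K$ singular values of $\Phi$ lie in
$[1/C,C]$. The columns of $D_h\Pi$ are orthogonal. They have norm at least
$\sqrt n/C$, because $h_i\ge1/C$ unless $i\in\cS$ and $d_i>\omega$, and such
nodes are rare by \eqref{eq:few}. For small $\eta$, Weyl's inequality and
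\eqref{eq:HG} give $\sigma_K(HG)\ge d/C$. Proposition~\ref{p:gram} gives
$\|G\|\le C$, and $G^2\preceq\|G\|G$. Hence
\[
\sigma_K(HGH)\ge\sigma_K(HG)^2/\|G\|\ge d^2/C .
\]
The columns of $\widehat\Xi$ are the leading eigenvectors of
$HGH=YY^\top/(L-1)$. Let $\widehat\Lambda$ be the diagonal matrix of their
eigenvalues and put $J=dH\widehat\Xi\widehat\Lambda^{-1}$, so that
$\|J\|\le C$. The eigenvector equation
$\widehat\Xi=HGH\widehat\Xi\widehat\Lambda^{-1}$ becomes
\begin{equation}\label{eq:Xi}
\sqrt n\,\widehat\Xi=D_h\Pi V+\cE J,\qquad V=\Phi J\in\mathbb R^{K\times K}.
\end{equation}
Apply this to a unit vector $y$. The columns of $\widehat\Xi$ are orthonormal,
so $1\le3\|Vy\|+C\eta$. For small $\eta$ the singular values of $V$ therefore
lie in $[1/4,C]$, and so do the norms of its rows $v_k$. The unit vectors
$\nu_k=v_k/\|v_k\|$ are separated by a structural constant $\Delta>0$, since
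for $k\ne k'$,
\[
\|\nu_k-\nu_{k'}\|
=\bigl\|(e_k/\|v_k\|-e_{k'}/\|v_{k'}\|)^\top V\bigr\|\ge\sigma_K(V)/\|V\| .
\]
Now normalize the rows of \eqref{eq:Xi}. For typical nodes use
$\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|/\|y\|$ with $y=h_iv_{\pi(i)}$; this
remains true for $x=0$ if $0/0$ is read as $0$. For atypical nodes use the
trivial bound $2$. The result is
\begin{equation}\label{eq:final}
\|\widetilde\Xi_{i\cdot}-\nu_{\pi(i)}\|\le C(\eta+\zeta_i')+\delta_i'',
\end{equation}
where $\delta''=C(m+1)\delta'+2\chi$ is a remainder.

\emph{Step 3: $K$-means.} By \eqref{eq:final}, the true partition with centers
$\nu_k$ has cost at most $C\eta^2n$. The optimal solution, with centers
$\widehat\nu_k$, costs no more. Hence
$\sum_i\|\widehat\nu_{\widehat\pi(i)}-\nu_{\pi(i)}\|^2\le C\eta^2n$. Each
community has at least $\rho n$ nodes, so each $\nu_k$ is within $C\eta$ of a
fitted center. For small $\eta$ this distance is below $\Delta/4$. These $K$
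fitted centers are then distinct, and after relabeling
$\|\widehat\nu_k-\nu_k\|<\Delta/4$ for every $k$.

An optimal solution assigns each row to a nearest center. Node $i$ is therefore
classified correctly whenever the left side of \eqref{eq:final} is below
$\Delta/4$. For small $\eta$, this holds if $i\notin\cM$ and
$\delta_i''\le\eta$. The number of nodes with $\delta_i''>\eta$ is at most
$\|\delta''\|^2/\eta^2=O(n/\log^2n)$ in the weak regime, and it is zero in the
strong regime. \qed

\subsection{Proofs of the corollaries}\label{s:cor}

Let $\eta$ be the constant of Theorem~\ref{t:main}.

\emph{Corollary~\ref{c:weak}.} Take $c\le\eta c_\theta^2$. For those $n$ with
$\bar q_l>\eta^2$, the error fraction is trivially at most $\bar q_l/\eta^2$.
Along the remaining $n$ the weak regime applies, and $|\cM|\le n\bar q_l/\eta$
by Markov's inequality. \qed

\emph{Corollary~\ref{c:strong}.} Under Assumption~\ref{a:core} we may take
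$b=c_{bl}$. The columns of $\Theta\Pi$ are orthogonal, so in every layer
\[
\sigma_K(P)\ge c_{bl}\min_k\sum_{i\in\cI_k}\theta_i^2
\gtrsim\min(\log n,\kappa_n)\gg\sqrt{\log n}.
\]
For $i\in\cS$,
\[
\Ex d_i\le n\theta_i\theta_{\max}\lesssim(\kappa_n\log n/\gamma_n)^{1/2}
\ll(\log n)^{1-\epsilon/2}.
\]
Thus Assumption~\ref{a:gap} holds. Take $C_*=4/\eta$. By \eqref{eq:margin},
each of the four terms in braces is at most $\eta/4$ for large $n$. The strong
regime applies and $\cM$ is empty, so Theorem~\ref{t:main} gives exact
recovery. \qed

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{AFWZ}
E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong.
Entrywise eigenvector analysis of random matrices with low expected rank.
\emph{Annals of Statistics}, 48:1452--1474, 2020.

\bibitem[Alt et~al.(2021)]{ADK}
J.~Alt, R.~Ducatez and A.~Knowles.
Poisson statistics and localization at the spectral edge of sparse
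Erd\H{o}s--R\'enyi graphs. arXiv:2106.12519, 2021.

\bibitem[Bercu and Touati(2008)]{BT}
B.~Bercu and A.~Touati.
Exponential inequalities for self-normalized martingales with applications.
\emph{Annals of Applied Probability}, 18:1848--1869, 2008.

\bibitem[Chen et~al.(2026)]{CLQH}
Q.~Chen, W.~Li, M.~Qin and J.~Hou.
A spectral theory of normalized corrected GNN propagation.
arXiv:2606.23572, 2026.

\bibitem[de~la Pe\~na et~al.(2004)]{PKL}
V.~H. de~la Pe\~na, M.~J. Klass and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and iterated
logarithm laws. \emph{Annals of Probability}, 32:1902--1933, 2004.

\bibitem[Eldridge et~al.(2018)]{EBW}
J.~Eldridge, M.~Belkin and Y.~Wang.
Unperturbed: spectral analysis beyond Davis--Kahan.
In \emph{Algorithmic Learning Theory}, 2018. arXiv:1706.06516.

\bibitem[Erd\H{o}s et~al.(2013)]{EKYY}
L.~Erd\H{o}s, A.~Knowles, H.-T. Yau and J.~Yin.
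Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law.
\emph{Annals of Probability}, 41:2279--2375, 2013.

\bibitem[Hu and Wang(2024)]{HW}
Y.~Hu and W.~Wang.
Network-adjusted covariates for community detection.
\emph{Biometrika}, 111, 2024. arXiv:2306.15616.

\bibitem[Lei and Lin(2023)]{LL}
J.~Lei and K.~Z. Lin.
Bias-adjusted spectral clustering in multi-layer stochastic block models.
\emph{Journal of the American Statistical Association}, 118:2433--2445, 2023.

\bibitem[Lei and Rinaldo(2015)]{LR}
J.~Lei and A.~Rinaldo.
Consistency of spectral clustering in stochastic block models.
\emph{Annals of Statistics}, 43:215--237, 2015.

\bibitem[Shen and Wang(2026)]{SW}
T.~Shen and W.~Wang.
From multilayer networks to covariates: Layer-specific community detection.
arXiv:2603.22838, 2026.

\end{thebibliography}
\end{document}
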